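# Tight bounds and polynomial-time algorithms for the ethical embedding of value systems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Value alignment; Multi-objective reinforcement learning; Lexicographic optimisation; Computational complexity

## Abstract

This paper studies how large the incentives must be for an agent to follow an ordered system of moral values, and how hard they are to compute. Rodriguez-Soto et al. proved that every finite multi-objective Markov decision process has positive reward weights under which the optimal policies are exactly the lexicographically optimal ones. They do not bound these weights, and they compute them from a convex hull of policy values. We give a tight quantitative form of their theorem. Consider $m$ states, $n$ values, integer rewards of range $B$, and discounted transition probabilities with denominator $q$. For a fixed discount factor, the least achievable ratio between the largest and smallest weight has logarithm $(m-1)\log q+(n-1)\log B+O(n)$ in the worst case. Thus the precision of the dynamics is paid for once, whereas weights chosen without inspecting the environment must pay for it $n-1$ times. Our weights also control approximately optimal agents, and they are obtained by solving $n$ single-objective problems. Lastly, we show that the convex hull linear program of Rodriguez-Soto et al. is solvable in polynomial time for two values and is coNP-complete for three.

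## 1. Introduction

A designer who cannot choose an agent's learning algorithm can still influence the agent through its rewards. Rodriguez-Soto et al. [1] develop this idea for *value systems*, that is, totally ordered sets of moral values. Each value contributes one reward function. An *ethical embedding* is a positive weighting of these rewards whose optimal policies are exactly the *value-aligned*, or lexicographically optimal, ones.

The main theorem of [1] states that every finite environment has an ethical embedding (Theorem 1 there, specialised and made algorithmic in Theorems 2 and 3). It gives no bound on the weights and no guarantee for an agent that is only nearly optimal. Moreover, the algorithm builds a convex hull of policy values, at a cost that was observed to grow exponentially with the number of values. Avoiding the hull is proposed in [1] as future work.

Lexicographic linear programming offers partial answers. Equivalent weights exist and can be characterised and constructed [2,3,4]. The standard size estimate bounds the denominators of the vertices of the feasible region and separates every two consecutive weights by a corresponding factor (see [5, Appendix A.4] for a recent use). In a Markov decision process this factor is exponential in the number of states. The resulting bit length therefore grows with the *product* of the numbers of states and values. We show that their *sum* is the correct order.

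We make three contributions. First, we determine how large the weights must be. Let $H=1/(1-\gamma)$ be the effective horizon, and let $d\le m$ be the rank of the transition matrix. Theorem 1 gives an embedding with

$$1\le w_i\le H\,q^{\,d-1}(1+BH)^{\,n-i}\qquad(i=1,\dots,n).$$

Under these weights, a policy that is $\varepsilon$-optimal takes at most $\varepsilon$ misaligned actions in discounted expectation. The key step is that the *product* of the action gaps at all priority levels obeys the lower bound that one would expect for a single gap. Theorem 2 shows that the exponents of $q$ and $B$ in the largest weight are optimal, and that weights fixed in advance need a ratio above $(Bq^{m-1})^{n-1}$. For arbitrary real data, Theorem 3 shows that the ratio can be kept to $O(H^{d-1})$ as $\gamma\to1$. This exponent is also optimal, and it does not depend on $n$.

Second, we remove the convex hull from the computation. The weights of Theorem 1 are found in polynomial time, and in strongly polynomial time for fixed $\gamma$ (Theorem 4). The infimum cost of an embedding is also computable in polynomial time (Theorem 5).

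Third, we classify the linear program of [1], which demands a fixed margin over every other hull vertex. It is tractable for two values, and for any number of values if aligned behaviour can reach every state (Theorem 6). With three values it is coNP-complete and hard to approximate (Theorem 7). Hence no better hull algorithm can make that approach polynomial unless P = NP.

Section 2 fixes notation, and Section 3 proves the bounds on the weights. Section 4 presents the algorithms, and Section 5 analyses the convex hull program. Section 6 reviews earlier work, and Section 7 closes with open questions.

## 2. Background

We first describe environments and the standard facts that we use (Section 2.1). We then turn to value systems (Section 2.2).

### 2.1. Multi-objective Markov decision processes

**Definition 1 (MOMDP).** A finite multi-objective Markov decision process $\mathcal M$ consists of a set $S$ of $m$ states, a finite non-empty action set $\mathcal A(s)$ for each state, and a discount factor $\gamma\in(0,1)$. Each state–action pair $z=(s,a)$ has a reward vector $R(z)\in\mathbb R^n$, with $n\ge2$, and a next-state distribution $T(z)$, written as a row vector.

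We write $A$ for the number of pairs and $H=1/(1-\gamma)$. The *rank* $d\le m$ is the rank of the $A\times m$ matrix with rows $T(z)$. Unit vectors are denoted by $e_i$ or $e_s$.

Policies may be randomised and may depend on the history. The occupancy measure and the value vector of a policy $\rho$ from state $s$ are

$$x_s^\rho(z)=\sum_{t\ge0}\gamma^t\Pr\nolimits^\rho\big[(s_t,a_t)=z\mid s_0=s\big],\qquad V^\rho(s)=\sum_z x_s^\rho(z)R(z).$$

For every $w\in\mathbb R^n$ and $U\in\mathbb R^S$, telescoping gives

$$U(s)-w\cdot V^\rho(s)=\sum_{z=(s',a)}x_s^\rho(z)\,\big[U(s')-w\cdot R(z)-\gamma T(z)U\big].\tag{1}$$

We rely on two standard facts.

- **(F1)** A single-objective MDP has a deterministic stationary policy that is optimal at every state, and its optimal value function satisfies the Bellman equation [6]. For rational data, both are computable in polynomial time by linear programming. For fixed $\gamma$, they are computable in strongly polynomial time [7].
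- **(F2)** The occupancy measures from a given state form a polytope, described by non-negativity and one linear flow equation per state. Its vertices come from deterministic stationary policies [6, Section 6.9].

Bounds on weights require a measure of the precision of the data. Formally:

**Definition 2 (Type).** For positive integers $q$ and $B$, an MOMDP has *type* $(q,B)$ if all entries of the vectors $q\gamma T(z)$ are integers, and each $R_i$ takes integer values in some interval of length $B$.

Every rational MOMDP has a type after its rewards are rescaled.

### 2.2. Value systems

As in [1], a value system is a total order on the objectives. We number them so that objective 1 has the highest priority, and write $\ge_{\rm lex}$ for the induced order on $\mathbb R^n$.

**Definition 3 (Value-aligned policy).** A policy $\pi$ is *value-aligned at $s$* if $V^\pi(s)\ge_{\rm lex}V^\rho(s)$ for every policy $\rho$. Its value vector at $s$ is then denoted by $V^*(s)$.

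One objective other than the first, called *achievement*, represents the agent's own goal. We write $w_{\rm ach}$ for its weight.

## 3. Formalisation and solvability of the bounded embedding problem

This section determines how far apart the weights of an embedding must be. We begin with the problem itself.

**Problem 1 (Bounded ethical embedding).** A vector $w$ with positive entries is an *embedding at $s$* if the policies maximising $w\cdot V^\rho(s)$ are exactly those value-aligned at $s$. It is an *embedding* if this holds at every state. Find an embedding with small *spread* $\max_i w_i/\min_i w_i$.

Dividing by $w_{\rm ach}$ gives the normalisation used in [1] and does not change the spread.

Section 3.1 reduces the problem to one inequality per action. Sections 3.2 and 3.3 prove upper and lower bounds, and Section 3.4 treats long horizons.

### 3.1. Gap vectors

Let $\pi$ be a deterministic stationary policy, and regard $V^\pi$ as an $m\times n$ matrix. The *gap vector* of a pair $z=(s,a)$ is

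$$G^\pi(z)=V^\pi(s)-R(z)-\gamma T(z)V^\pi .$$

Applying (1) to each objective gives, for every policy $\rho$,

$$V^\pi(s)-V^\rho(s)=\sum_z x_s^\rho(z)\,G^\pi(z).\tag{2}$$

The next lemma is standard lexicographic dynamic programming [8,9]. We include the proof because our algorithm uses its construction.

**Lemma 1.** *Some deterministic stationary policy $\pi$ satisfies $G^\pi(z)\ge_{\rm lex}0$ for all $z$. Every such policy is value-aligned at all states.*

**Proof.** Put $\mathcal A^0=\mathcal A$. For $i=1,\dots,n$, let $U_i$ be the optimal value function for $R_i$ when actions are restricted to $\mathcal A^{i-1}$. Let $\mathcal A^i(s)$ consist of the actions in $\mathcal A^{i-1}(s)$ that attain the maximum in the Bellman equation for $U_i$. Choose $\pi(s)\in\mathcal A^n(s)$.

Then $V_i^\pi=U_i$ for every $i$. Actions in $\mathcal A^n(s)$ have gap vector zero. For an action in $\mathcal A^{i-1}(s)\setminus\mathcal A^i(s)$, the first $i-1$ gaps vanish and the $i$-th is positive. This proves the first claim. The second follows from (2), because non-negative combinations preserve $\ge_{\rm lex}0$. ∎

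All policies in Lemma 1 have value $V^*$, so they share one $A\times n$ gap matrix, which we call $G$. A pair $z$ is *aligned* if $G(z)=0$ and *misaligned* otherwise. The *level* of a misaligned pair is the index of the first non-zero entry of $G(z)$, and this entry is positive. Let $Z_i$ be the set of pairs of level $i$, and put

$$\operatorname{mis}^\rho(s)=\sum_{z\text{ misaligned}}x_s^\rho(z).$$

This is the expected discounted number of misaligned actions. By (2), $\rho$ is value-aligned at $s$ if and only if $\operatorname{mis}^\rho(s)=0$.

**Lemma 2.** *Let $w>0$. If $w\cdot G(z)>0$ for every misaligned $z$, then $w$ is an embedding. Conversely, if $w$ is an embedding at $s$, then $w\cdot G(s,a)>0$ for every misaligned pair $(s,a)$.*

**Proof.** The first claim is immediate from (2). For the second, take $a$ once at $s$ and then follow a policy from Lemma 1. The resulting value is $V^*(s)-G(s,a)\ne V^*(s)$, so its weighted value must be strictly below $w\cdot V^*(s)$. ∎

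**Example 1.** In Example 2 of [1], the agent makes a single choice among the rewards $(-1,5,4)$, $(8,1,-2)$, $(8,4,3)$, $(2,5,3)$ and $(7,-1,2)$. The third action is aligned. The others have gap vectors $(9,-1,-1)$, $(0,3,5)$, $(6,-1,0)$ and $(1,5,1)$, of levels 1, 2, 1 and 1. By Lemma 2, $w=(1,1,1)$ is an embedding.

### 3.2. Solvability with small weights

A small gap at level $i$ can force $w_i$ to be much larger than the later weights. We will show that very small gaps cannot occur at many levels at once. The reason is that the minors of the gap matrix, of all orders, share one denominator.

Let $T_\pi$ be the transition matrix of a deterministic stationary policy $\pi$, and put $\Delta_\pi=H\det(I-\gamma T_\pi)$. Since

$$\det(I-\gamma T_\pi)=\exp\Big(-\sum_{t\ge1}\frac{\gamma^t}{t}\operatorname{tr}T_\pi^t\Big)$$

and the traces are non-negative, we have $0<\Delta_\pi\le H$.

**Lemma 3.** *Let $\mu$ be a $k\times k$ minor of $G^\pi$, where $k\ge0$ and the empty minor equals 1.*

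1. *For fixed $T$ and $R$, the product $\Delta_\pi\mu$ is a polynomial in $\gamma$ of degree at most $d-1$.*
2. *If $\mathcal M$ has type $(q,B)$, then $q^{d-1}\Delta_\pi\mu$ is an integer.*

**Proof.** Suppose that the minor uses the pairs $z_1,\dots,z_k$ and the set $J$ of objectives. To a pair $z=(s,a)$ associate the row

$$\big(e_s-\gamma T(z),\ R_J(z)\big)\in\mathbb R^{m+k}.$$

Let $\Phi$ be the square matrix formed by the rows of the $m$ pairs $(s,\pi(s))$, followed by the rows of $z_1,\dots,z_k$. We evaluate $\det\Phi$ in two ways.

The upper left block of $\Phi$ is $I-\gamma T_\pi$. Its inverse times the upper right block is $V_J^\pi$. Hence the row of the Schur complement belonging to $z=(s,a)$ is

$$R_J(z)-(e_s-\gamma T(z))V_J^\pi=-G_J^\pi(z).$$

It follows that $\det\Phi=(-1)^k\det(I-\gamma T_\pi)\,\mu$.

Alternatively, add columns $2,\dots,m$ to the first column, so that all its entries become $1-\gamma$. Subtract the first row from every other row, and expand along the first column. This gives

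$$\det\Phi=(1-\gamma)\det(X-\gamma Y),$$

where $X$ and $Y$ do not depend on $\gamma$. The entries of $X$ are differences of rewards or belong to $\{-1,0,1\}$. Each row of $Y$ is a difference $T(z)-T(z')$, with its first coordinate deleted and $k$ zeros appended.

The differences $T(z)-T(z')$ lie in the $d$-dimensional row space of $T$ and have coordinate sum zero. Each $T(z)$ has coordinate sum one, so the differences span a proper subspace. Therefore $\operatorname{rank}Y\le d-1$.

Comparing the two evaluations yields

$$\Delta_\pi\mu=(-1)^k\det(X-\gamma Y).$$

After left multiplication by a suitable invertible matrix, $Y$ has at most $d-1$ non-zero rows. Multilinearity of the determinant then proves claim 1.

For claim 2, both $X$ and $Y'=q\gamma Y$ are integer matrices. Thus $\det(X-tY')$ is a polynomial in $t$ with integer coefficients and degree at most $d-1$. Evaluating it at $t=1/q$ proves the claim. ∎

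Define $\delta_i=\min\big(\{1\}\cup\{G_i(z):z\in Z_i\}\big)$. The case $k=1$ of Lemma 3 gives $\delta_i\ge 1/(Hq^{d-1})$. The same bound holds for the whole product. Formally:

**Lemma 4 (Product of gaps).** *If $\mathcal M$ has type $(q,B)$, then $\delta_1\delta_2\cdots\delta_n\ge 1/(Hq^{d-1})$.*

**Proof.** Let $J=\{i:\delta_i<1\}$. For each $i\in J$, choose $z_i\in Z_i$ with $G_i(z_i)=\delta_i$. By the definition of levels, the matrix $(G_j(z_i))_{i,j\in J}$ is upper triangular. Its determinant is $\mu=\delta_1\cdots\delta_n>0$. With $\pi$ from Lemma 1, Lemma 3 shows that $q^{d-1}\Delta_\pi\mu$ is a positive integer. The claim follows from $\Delta_\pi\le H$. ∎

We can now prove our main result.

**Theorem 1.** *For a finite MOMDP, define successively for $i=n,n-1,\dots,1$*

$$w_i=\max\left(\{1\}\cup\left\{\frac{1-\sum_{j>i}w_jG_j(z)}{G_i(z)}:z\in Z_i\right\}\right).\tag{3}$$

*Then $w$ is an embedding, and every policy $\rho$ and state $s$ satisfy*

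$$\operatorname{mis}^\rho(s)\le w\cdot V^*(s)-w\cdot V^\rho(s).\tag{4}$$

*If the MOMDP has type $(q,B)$ and rank $d$, then*

$$1\le w_i\le H\,q^{\,d-1}(1+BH)^{\,n-i}\qquad(i=1,\dots,n).\tag{5}$$

*In that case, a policy whose weighted value at $s$ is within $\varepsilon$ of optimal satisfies $|V_j^\rho(s)-V_j^*(s)|\le BH\varepsilon$ for every objective $j$.*

**Proof.** If $z\in Z_i$, then $G_j(z)=0$ for $j<i$, so (3) gives $w\cdot G(z)\ge1$. Lemma 2 shows that $w$ is an embedding, and (2) gives (4).

Now assume type $(q,B)$. If $R_j$ takes values in $[c,c+B]$, then both $V_j^*(s)$ and $R_j(z)+\gamma T(z)V_j^*$ lie in $[cH,(c+B)H]$. Hence $|G_j(z)|\le BH$. Together with (2) and (4), this proves the last assertion.

To prove (5), put $\sigma_i=1+BH\sum_{j\ge i}w_j$, so that $\sigma_{n+1}=1$. Every numerator in (3) is at most $\sigma_{i+1}$, and every denominator is at least $\delta_i$. Since $\delta_i\le1\le\sigma_{i+1}$, we obtain

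$$w_i\le\frac{\sigma_{i+1}}{\delta_i},\qquad \sigma_i=\sigma_{i+1}+BHw_i\le\frac{(1+BH)\,\sigma_{i+1}}{\delta_i}.$$

By induction,

$$w_i\le\frac{(1+BH)^{n-i}}{\delta_i\cdots\delta_n}\le\frac{(1+BH)^{n-i}}{\delta_1\cdots\delta_n}.$$

Lemma 4 completes the proof. ∎

### 3.3. Optimality of the bound

The spread in Theorem 1 cannot be substantially reduced. Furthermore, it cannot be achieved without inspecting the environment. Formally:

**Theorem 2.** *Let $m,n,B,q\ge2$ be integers, and let $\gamma\in(0,1)$ with $q\gamma$ an integer. Consider the MOMDPs of type $(q,B)$ with $m$ states, $n$ objectives and discount factor $\gamma$.*

1. *In one of them, every embedding has spread greater than $q^{m-1}(B-1)B^{n-2}$.*
2. *A vector that is an embedding in all of them has spread greater than $(Bq^{m-1})^{n-1}$.*

*Both claims hold even if the embedding is required only at one initial state.*

**Proof.** Use the states $0,\dots,m-1$, with initial state 0, and put $p=1/(q\gamma)\le1$. Every state has an action *advance*. From $j<m-1$, it leads to $j+1$ with probability $p$ and to 0 otherwise. From $m-1$, it leads to 0. State 0 also has a self-loop *stay*. The non-zero entries of $\gamma T$ are among $1/q$, $\gamma-1/q$ and $\gamma$, as the type requires. Rewards are zero unless specified. Let $\pi$ be the policy that stays at 0, so that $V^\pi(0)=0$.

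For claim 1, give *advance* the reward $(B-1)\sum_{j>1}e_j$ at state 0 and the reward $-e_1$ at state $m-1$. For $2\le i\le n-1$, add a self-loop $b_i$ at state 0 with reward $-e_i+(B-1)\sum_{j>i}e_j$. All rewards lie in $[-1,B-1]$.

Since $\gamma p=1/q$, we have $V^\pi(j)=-q^{-(m-1-j)}e_1$ for $j\ge1$. The non-zero gap vectors are therefore

$$G^\pi(0,\textit{advance})=q^{-(m-1)}e_1-(B-1)\sum_{j>1}e_j,\qquad G^\pi(0,b_i)=e_i-(B-1)\sum_{j>i}e_j.$$

They are lexicographically positive, so $G^\pi=G$ by Lemma 1.

Let $w$ be an embedding at 0. Lemma 2 applied to $b_i$ gives $\sum_{j\ge i}w_j>B\sum_{j>i}w_j$ for $2\le i\le n-1$. Thus $\sum_{j\ge2}w_j\ge B^{n-2}w_n$. Lemma 2 applied to *advance* then gives $w_1>q^{m-1}(B-1)B^{n-2}w_n$.

For claim 2, fix $i<n$ and omit the extra loops. Give *advance* the reward $Be_{i+1}$ at state 0 and the reward $-e_i$ at state $m-1$. The only non-zero gap vector is $q^{-(m-1)}e_i-Be_{i+1}$, which forces $w_i>Bq^{m-1}w_{i+1}$. A common embedding satisfies all $n-1$ of these inequalities. ∎

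With $d=m$, the upper bound on the spread in Theorem 1 exceeds the lower bound in claim 1 by the factor

$$H\,\frac{B}{B-1}\Big(H+\frac1B\Big)^{n-1}.$$

This gives the following conclusion.

**Corollary 1.** *Let $W$ be the worst case, over the MOMDPs in Theorem 2, of the infimum spread of an embedding. For fixed $\gamma$,*

$$\log W=(m-1)\log q+(n-1)\log B+O(n),$$

*where the implied constant depends only on $\gamma$. For $\gamma=1/q$ and fixed $n$, we have $W=(1+o(1))\,q^{m-1}B^{n-1}$ as $q,B\to\infty$, uniformly in $m$.*

### 3.4. Long horizons

Lemma 3 also gives information when the rewards and probabilities are arbitrary real numbers. It shows that additional values do not raise the worst-case order of growth of the weights in the horizon.

**Theorem 3.** *Fix real $T$ and $R$, with $T$ of rank $d$. There are $\gamma_0<1$ and polynomials $w_1,\dots,w_n$ of degree at most $d-1$ such that $w(\gamma)$ is an embedding for every $\gamma\in(\gamma_0,1)$. Its spread is $O(H^{d-1})$ as $\gamma\to1$, with a constant depending on $T$ and $R$.*

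*Conversely, for all $d,n\ge2$ there are $T$ of rank $d$ and $R$ such that, for every $\gamma$, every embedding has spread greater than $H^{d-1}$.*

**Proof.** There are finitely many deterministic stationary policies. By Lemma 3, we can choose $\gamma_0$ so that every minor of every $G^\pi$ has constant sign, possibly zero, on $(\gamma_0,1)$. Fix $\gamma_1$ in this interval, and take $\pi$ from Lemma 1 at $\gamma_1$. The entries of $G^\pi$ keep their signs. Hence $\pi$ is value-aligned throughout the interval, and the misaligned pairs do not change.

Let $C(\gamma)$ consist of the non-zero rows of $G^\pi$ and the $n$ rows of the identity matrix. By Lemma 2, it suffices to ensure $C(\gamma)w(\gamma)>0$. Each minor of $C$ is identically zero or equals, up to a fixed sign, a minor of $G^\pi$, possibly the empty one.

The cone $\{w:C(\gamma_1)w\ge0\}$ is pointed, so it is generated by its finitely many extreme rays. Each ray spans the kernel of some $n-1$ independent rows of $C(\gamma_1)$. Let $u(\gamma)$ be the vector of signed maximal minors of those rows of $C(\gamma)$, oriented so that $u(\gamma_1)$ generates the ray. Each entry of $C(\gamma)u(\gamma)$ is zero or, up to a fixed sign, an $n\times n$ minor of $C(\gamma)$. It therefore has constant sign on the interval.

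By Theorem 1, the cone contains a point at which every row of $C(\gamma_1)$ is positive. So each row is positive on at least one ray and non-negative on all of them. Consequently,

$$w(\gamma)=\Delta_\pi\sum_{\text{rays}}u(\gamma)$$

satisfies $C(\gamma)w(\gamma)>0$ throughout the interval. By Lemma 3, its entries are polynomials of degree at most $d-1$. Each is bounded and positive on the interval, and vanishes at 1 to order at most $d-1$. The bound on the spread follows.

For the converse, take the actions *advance* and *stay* from Theorem 2, with $m=d$ and $p=1$. At state $j$, give *advance* the first reward $(-1)^{j+1}\binom{d-1}{j}$. At state 0, also give it the second reward 1. All other rewards are zero. By the binomial theorem, the only non-zero gap vector of the policy that stays is $(1-\gamma)^{d-1}e_1-e_2$. Lemmas 1 and 2 give $w_1>H^{d-1}w_2$. ∎

## 4. Solving the embedding problem

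From now on the data are rational and written in binary. Section 4.1 computes the weights of Theorem 1. Section 4.2 minimises the designer's cost over all embeddings.

### 4.1. An algorithm without a convex hull

The constructions in Lemma 1 and Theorem 1 combine into the following procedure.

> **Algorithm 1.** Bounded ethical embedding.
>
> **Input:** an MOMDP whose objectives are ordered by priority.
>
> 1. Solve the $n$ restricted single-objective MDPs of Lemma 1, obtaining $V^*$.
> 2. Compute the gap vector of every pair and the level of every misaligned pair.
> 3. Compute $w_n,\dots,w_1$ by (3).
> 4. **Return** the single-objective MDP with reward $w\cdot R$.

**Theorem 4.** *Algorithm 1 produces the embedding of Theorem 1 by solving $n$ single-objective MDPs and performing $O(nmA)$ further arithmetic operations. It runs in polynomial time, and in strongly polynomial time for fixed $\gamma$.*

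**Proof.** Step 1 is covered by (F1). Step 2 takes $O(nmA)$ operations. Step 3 takes $O(nA)$ operations, because each pair belongs to at most one level.

It remains to bound bit lengths. The matrix $V^*$ solves the linear evaluation equations of one policy, so $V^*$ and $G$ have polynomial bit length. By (3), $w$ solves a non-singular triangular system whose rows are unit vectors or gap vectors, and whose right-hand sides equal 1. Hence $w$ and the intermediate sums in (3) also have polynomial bit length. ∎

### 4.2. Computation of a cheapest embedding

The designer in [1] needs an embedding only at a set $S_0$ of initial states. The designer fixes $w_{\rm ach}=1$ and minimises the expected weighted value of the aligned policy, which is a linear function of $w$. We allow any rational linear cost $c\cdot w$.

Let $S_*$ be the set of states reachable from $S_0$ with positive probability through aligned actions, including $S_0$ itself. Put $\chi(s,a)=1$ if $s\in S_*$ and $(s,a)$ is misaligned, and $\chi(s,a)=0$ otherwise. Following the use of Bellman inequalities in inverse reinforcement learning [10], consider this linear program in $(w,U)$:

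$$\begin{aligned}\mathrm{LP}(\varepsilon):\quad\min\ &c\cdot w\\ \text{s.t. }&U(s)\ge w\cdot R(z)+\gamma T(z)U+\varepsilon\chi(z)&&\text{for all }z=(s,a),\\ &U(s)=w\cdot V^*(s)&&\text{for all }s\in S_*,\\ &w_{\rm ach}=1,\quad w_i\ge\varepsilon&&\text{for all }i.\end{aligned}$$

It has $m+n$ variables and $O(A+n)$ constraints, and it describes all the embeddings. Formally:

**Theorem 5.** *A vector $w$ with $w_{\rm ach}=1$ is an embedding at every state of $S_0$ if and only if $(w,U)$ is feasible for $\mathrm{LP}(\varepsilon)$ for some $U$ and some $\varepsilon>0$. The infimum cost of these embeddings, possibly $-\infty$, is the value of $\mathrm{LP}(0)$. In particular, it is computable in polynomial time.*

**Proof.** Suppose that $(w,U)$ is feasible with $\varepsilon>0$, and let $s\in S_0$. By (1),

$$w\cdot V^*(s)-w\cdot V^\rho(s)\ge\varepsilon\sum_z x_s^\rho(z)\chi(z).$$

If $\rho$ is not value-aligned at $s$, it takes a misaligned action with positive probability. The first such action occurs at a state of $S_*$, so the right-hand side is positive. Thus $w$ is an embedding at $s$.

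Conversely, suppose that $w$ is an embedding at all states of $S_0$, and let $s\in S_*$. Some policy using only aligned actions reaches $s$ from some $s_0\in S_0$ at some time $t$ with probability $p>0$. On that event, switch to an arbitrary policy $\rho$. The resulting value at $s_0$ is

$$V^*(s_0)-\gamma^tp\,\big(V^*(s)-V^\rho(s)\big).$$

Hence $w\cdot V^\rho(s)<w\cdot V^*(s)$ whenever $V^\rho(s)\ne V^*(s)$. So $w$ is also an embedding at $s$.

Now take $U$ to be the optimal value function for $w\cdot R$. It satisfies the Bellman inequalities and equals $w\cdot V^*$ on $S_*$. If $\chi(s,a)=1$, then taking $a$ and continuing optimally for $w\cdot R$ is not value-aligned at $s$. The corresponding Bellman inequality is therefore strict. Thus $(w,U)$ is feasible for all sufficiently small $\varepsilon>0$.

Finally, by Theorem 1 some point $y_1$ is feasible for some $\varepsilon_1>0$. If $y_0$ is feasible for $\mathrm{LP}(0)$, then $(1-\lambda)y_0+\lambda y_1$ is feasible for $\mathrm{LP}(\lambda\varepsilon_1)$ whenever $0<\lambda\le1$. Letting $\lambda\to0$ proves the claim about the infimum. ∎

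## 5. Computational cost of the convex hull program

The program in [1, Eqs. (7)–(10)] imposes its margin on hull vertices, whereas $\mathrm{LP}(\varepsilon)$ imposes it on actions. This section shows that the choice changes the complexity. Section 5.1 identifies tractable cases, and Section 5.2 proves hardness.

Fix an initial state $s_0$, and write

$$v^*=V^*(s_0),\qquad K=\{V^\rho(s_0):\rho\text{ a policy}\},\qquad K^{\downarrow}=K-\mathbb R_{\ge0}^n.$$

By (F2), linear programs over $K$ and $K^\downarrow$ can be solved in polynomial time. We represent the partial convex hull of [1] by its vertex set $P$, consisting of the vertices of $K$ that are optimal for some $w>0$. These are exactly the vertices of $K^\downarrow$, since both sets consist of the points that uniquely maximise some positive weighting over $K$.

**Problem 2 (Hull program [1]).** Given a rational $\varepsilon>0$, find the infimum of $w\cdot v^*$ subject to

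$$w\cdot(v^*-v)\ge\varepsilon\ \text{ for all }v\in P\setminus\{v^*\},\qquad w>0,\qquad w_{\rm ach}=1.\tag{6}$$

The decision version asks whether some feasible $w$ has cost at most a given rational number.

### 5.1. Tractable cases

The hull need not be listed if we can find the *neighbours* of $v^*$, meaning the vertices joined to it by an edge of $K^\downarrow$.

**Theorem 6.** *Suppose that $n=2$, or that every state is reachable from $s_0$ through aligned actions. Then one can find, in polynomial time, at most $A$ vertices whose constraints define the same feasible set in (6). Hence Problem 2 is solvable in polynomial time.*

**Proof.** We first show that the neighbours suffice. Let $w>0$ satisfy their constraints. Every unbounded edge of $K^\downarrow$ has its direction in $-\mathbb R^n_{\ge0}$, so the weighted value strictly decreases along it. Thus it decreases along every edge leaving $v^*$, and $v^*$ is the unique maximiser. From any other vertex $v$, a path of improving edges leads to $v^*$. Its last vertex before $v^*$ is a neighbour $u$, so $w\cdot v\le w\cdot u\le w\cdot v^*-\varepsilon$.

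Suppose that every state is reachable through aligned actions. The cone of feasible directions of $K^\downarrow$ at $v^*$ is then generated by the vectors $-G(z)$ and $-e_i$. One inclusion follows from (2). For the other, a policy can reach $s$ through aligned actions, take $a$ once, and otherwise use aligned actions. Its value is $v^*-xG(s,a)$ for some $x>0$.

Remove zero generators, and keep one generator for each direction. A remaining generator $g$ gives an edge exactly when it is not a non-negative combination of the others, which one linear program decides. A second linear program maximises $t$ subject to $v^*+tg\in K^\downarrow$. It finds the neighbour on that edge or shows that the edge is unbounded. The directions $-e_i$ are unbounded, so there are at most $A$ neighbours.

Now suppose that $n=2$. By (1) and (F1), $v^*$ is optimal for $(\lambda,1)$ exactly when some $U$ satisfies

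$$U(s)\ge(\lambda,1)\cdot R(z)+\gamma T(z)U\ \text{ for all }z=(s,a),\qquad U(s_0)\le(\lambda,1)\cdot v^*.$$

A linear program finds the least such $\lambda_0\ge0$, which exists by Theorem 1. The two edges at $v^*$ have normals $(1,0)$ and $(\lambda_0,1)$. The first edge is unbounded, and so is the second if $\lambda_0=0$. Otherwise the only neighbour is found by maximising $v_2$ over $v\in K$ subject to $(\lambda_0,1)\cdot(v^*-v)=0$. ∎

### 5.2. Hardness for three values

Without the reachability assumption, a third value makes the program intractable.

**Theorem 7.** *For every fixed $n\ge3$, the decision version of Problem 2 is coNP-complete. For every fixed $\alpha\in(0,1)$, it is NP-hard to approximate the value of Problem 2 within a factor $2^{N^\alpha}$, where $N$ is the input length. Hardness holds for feasible instances with $\gamma=1/2$ and $\varepsilon=1$ that are acyclic apart from an absorbing terminal state.*

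The reduction uses two known devices. Alternating extrema and averages fold a piecewise linear function repeatedly [11,12,13]. Two slightly different copies of a recursive construction can encode PARTITION [14]. We add an action that creates a hull vertex very close to $v^*$ exactly when a partition exists.

**Proof.** *Membership.* Suppose that the answer is no. Apply Helly's theorem in the affine space $w_{\rm ach}=1$. At most $n$ of the vertex constraints, together with positivity and the cost bound, are then already infeasible. A certificate lists deterministic stationary policies attaining these vertices.

A point $v\in K$ belongs to $P$ exactly when $v+u,v-u\in K^\downarrow$ implies $u=0$. This is checked by maximising each $u_i$. Infeasibility of the small system is also checked by linear programming. Thus the problem is in coNP.

*Encoding PARTITION.* Given positive integers $h_1,\dots,h_k$, it is NP-complete to decide whether $\sum_j\sigma_jh_j=0$ for some signs $\sigma_j\in\{-1,1\}$ [15]. Put

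$$E=1+\sum_jh_j,\qquad c_j=2^{k-j}E,\qquad b_j=c_j+h_j,\qquad L=1+\sum_jb_j.$$

For $\beta\in\{b,c\}$, let $\Sigma_\beta$ be the set of signed sums $\sum_j\sigma_j\beta_j$. Both sets consist of integers in $(-L,L)$.

The two sets intersect if and only if a partition exists. Indeed, a partition gives a common point by using the same signs in both sums. Conversely, $\sum_j\sigma_jb_j=\sum_j\tau_jc_j$ implies that $\sum_j\sigma_jh_j$ is a multiple of $E$. Its absolute value is less than $E$, so it is zero.

Set $\beta_{k+1}=0$, and define

$$F_0^\beta(t)=t,\qquad F_j^\beta(t)=|F_{j-1}^\beta(t)|-\beta_j\quad(1\le j\le k+1).$$

We claim that

$$F_{k+1}^\beta(t)=\operatorname{dist}(t,\Sigma_\beta).\tag{7}$$

Let $\Sigma^j$ be the set of signed sums of $\beta_j,\dots,\beta_k$, with $\Sigma^{k+1}=\{0\}$. Both sequences satisfy $\beta_j\ge\sum_{l>j}\beta_l$. Hence $\Sigma^j$ consists of the non-negative set $\beta_j+\Sigma^{j+1}$ and its reflection. It follows that $\operatorname{dist}(t,\Sigma^j)=\operatorname{dist}(|t|-\beta_j,\Sigma^{j+1})$, and iterating proves (7).

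*The environment.* Take $n=3$, with achievement as objective 3. For larger $n$, append objectives that are identically zero. Put $\gamma=1/2$ and $\theta=1/4$. There is an absorbing terminal state with reward zero. For each $\beta\in\{b,c\}$, create the following states.

- States $u_0^\beta$ and $y_0^\beta$ lead to the terminal state, with rewards $(0,L,0)$ and $(0,0,L)$ respectively.
- For $1\le j\le k+1$, state $u_j^\beta$ has two actions with reward zero. One leads to $u_{j-1}^\beta$ and the other to $y_{j-1}^\beta$.
- For $1\le j\le k+1$, state $y_j^\beta$ has one action, with reward $\theta^j\beta_j(0,1,1)$. It leads to each of $u_{j-1}^\beta$ and $y_{j-1}^\beta$ with probability $1/2$.

Let $r\ge1$ be an integer, and put $\eta=2^{-r}/(3L+1)$ and $\kappa=\theta^{k+2}/2$. The initial state has three actions.

| Action | Reward | Next state |
|---|---|---|
| *stop* | $(1,0,0)$ | terminal |
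| *far* | $(0,0,0)$ | $u_{k+1}^b$ or $u_{k+1}^c$, each with probability $1/2$ |
| *near* | $(1-\eta,\eta\kappa,\eta\kappa)$ | $y_{k+1}^b$ or $y_{k+1}^c$, each with probability $\eta/2$; otherwise terminal |

Only these actions reward objective 1. Therefore $v^*=(1,0,0)$, and the cost of $w$ is $w_1$. Every other vertex has $v_1\le1-\eta$, so (6) is feasible for large $w_1$.

*Weighted values.* To identify $P$, consider any $w>0$, scaled so that $w_2+w_3=1$. Put $t=L(w_2-w_3)$, which ranges over $(-L,L)$. Let $U$ be the optimal value function for $w\cdot R$, and put $D_j^\beta=U(u_j^\beta)-U(y_j^\beta)$.

The maximum of two numbers exceeds their average by half their distance. Hence

$$D_0^\beta=t,\qquad D_j^\beta=\theta\,|D_{j-1}^\beta|-\theta^j\beta_j,$$

and induction gives $D_j^\beta=\theta^jF_j^\beta(t)$. Define

$$f=\theta\big(U(u_{k+1}^b)+U(u_{k+1}^c)\big),\qquad g=\kappa+\theta\big(U(y_{k+1}^b)+U(y_{k+1}^c)\big).$$

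Both numbers are non-negative and independent of $w_1$. With optimal continuation, *stop*, *far* and *near* have weighted values $w_1$, $f$ and $(1-\eta)w_1+\eta g$ respectively. By (7),

$$f-g=\theta^{k+2}\Big(\operatorname{dist}(t,\Sigma_b)+\operatorname{dist}(t,\Sigma_c)-\tfrac12\Big).\tag{8}$$

*If no partition exists.* The sets $\Sigma_b$ and $\Sigma_c$ are at distance at least 1, so (8) gives $f>g$ for every $w>0$. Then

$$(1-\eta)w_1+\eta g<\max\{w_1,f\},$$

and *near* is never optimal. Every $v\in P\setminus\{v^*\}$ therefore comes from a policy that takes *far*. Such a vertex has $v_1=0$ and $v_2+v_3\le L+2\sum_jb_j\le3L$. Thus $(3L+1,1,1)$ is feasible for (6), and the value of Problem 2 is at most $3L+1$.

*If a partition exists.* Choose $w_2,w_3>0$ so that $t\in\Sigma_b\cap\Sigma_c$. Then $g>f$ by (8). For any $w_1\in(f,g)$, *near* is the only optimal first action. Hence $P$ contains a vertex $v$ with $v_1=1-\eta$ and $v_2,v_3\ge0$. Its constraint forces $\eta w_1'\ge1$ for every feasible $w'$. The value of Problem 2 is therefore at least $2^r(3L+1)$.

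Taking $r=1$ and the cost bound $3L+1$ proves coNP-hardness. In general, $N\le N_0+O(r)$, where $N_0$ is polynomial in the length of the PARTITION instance. Take $r$ equal to $N_0$ plus a sufficiently large constant depending on $\alpha$. Then $2N^\alpha<r$, so an approximation within $2^{N^\alpha}$ distinguishes the two cases. ∎

## 6. Related work

Our results draw on three lines of research, which we discuss in turn.

### 6.1. Ethical embeddings and lexicographic reinforcement learning

Ethical embeddings were developed for one moral value in [16] and extended to value systems in [1]. The environment-design problem, its solvability for finite MOMDPs and the hull program are taken from those papers. Solving lexicographic MDPs by successively restricting actions is classical [8,9]. Outside degenerate cases, a scalar Markov reward cannot reproduce the entire lexicographic order on policies [17]. An embedding only has to reproduce the optimal set, so there is no conflict with that result.

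### 6.2. Equivalent weights

Sherali [2] and Sherali and Soyster [3] study the existence, characterisation and construction of equivalent weights for lexicographic programs. Choosing weights from the lowest priority upwards, as in (3), is a familiar idea in this area. Hajieghrary et al. [4] describe the valid weights for convex control problems as a slice of a normal cone, and compute interior weights by linear programming. Theorem 5 adapts that description, and the reward inequalities of Ng and Russell [10], to exact embeddings at prescribed initial states.

To our knowledge, the product bound in Lemma 4 and the tight estimates in Theorems 1–3 are new. Theorem 2 shows that weights depending only on the size and precision of the environment cannot match them. The sign argument in Theorem 3 goes back to Blackwell [18]. Its additional ingredient is a degree bound valid for minors of every order.

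### 6.3. The geometry of multi-objective MDPs

Li, Ju and Shroff [19] explore Pareto fronts through policies that differ in one action. Theorem 6 uses a related local description at the aligned vertex. Folding recurrences like the one in Theorem 7 produce exponential complexity in linear programs [11], monotone circuits [12] and MDPs [13]. Disser and Skutella [14] use paired recursive constructions to encode PARTITION in the course of a simplex computation. Here these ideas give hardness of the optimal value of the embedding program, regardless of the algorithm used to find it.

## 7. Conclusion and future work

We have strengthened the existence theorem for ethical embeddings to a polynomial-time construction with a guarantee for approximately optimal agents. The spread of its weights has optimal exponents in the precision of the dynamics and in the range of the rewards. The logarithm of the spread grows additively in the numbers of states and values. We have also shown that a margin on actions leads to a tractable design problem, while a margin on hull vertices is intractable with three values.

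Two questions remain. First, our upper and lower bounds differ by a factor of at most $2H(H+1/B)^{n-1}$, so the exact joint dependence on the horizon and the number of values is open. Second, our algorithms, like Convex Hull Value Iteration in [1], assume an exact model. Estimation errors can change which actions are tied, and it would be useful to know which assumptions preserve these guarantees for a learned model.
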